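# Losslessly Fitting Analytic Variational Auto-Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Which distributions can a variational auto-encoder with independent features, a linear decoder and a factorized encoder fit without loss, if it may use as many latents as it likes? Such models are known to favour orthogonal features. We show that extra latents remove this preference, and we determine how many are required. Among positive analytic densities on $\mathbb R^n$, the loss can approach the entropy exactly for the invertible linear images of product distributions. A non-orthogonal mixture needs exactly $2n-\omega$ latents, where $\omega$ is the largest number of pairwise orthogonal mixing directions. Encoders that read two linear projections per latent suffice with $n^2$ latents, while encoders that read one fail at every finite width.

## 1 Introduction

A variational auto-encoder (VAE) is trained by minimizing an upper bound on the cross-entropy between the data and a latent variable model. This loss is never below the entropy of the data. It is close to the entropy only when the model fits the data and the encoder also fits the posterior of the model.

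Christiano, Matolcsi and Robinson [2] describe a family of VAEs whose loss can be computed without sampling. Activations are modelled as a sum of independent features plus Gaussian noise. Each latent is encoded separately from $t$ linear projections of the activations, and $t$ enters the exponent of the running time. The authors report that the method can fail even on the identity layer, where two latents do not reproduce two Bernoulli features at a small angle. However, a layer may have more latents than the one before it. So which distributions can be fitted without loss once the width is free, and with what width and what $t$?

Earlier work suggests that the features must be orthogonal. Factorized posteriors bias variational independent component analysis (ICA) towards orthogonal mixing matrices [6], and optimal linear Gaussian VAEs have orthogonal decoders [8]. With as many latents as dimensions, the variational gap at small noise tends to a penalty on non-orthogonal decoder columns [10]. Non-linear decoders can close the gap [4], but they lie outside the family of [2]. Exactly tight exponential-family VAEs are classified in [12], whose approximate version requires finite spaces and posteriors bounded below. Single-projection encoders are known to be suboptimal for certain fixed Bernoulli–Gaussian dictionaries [13].

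We answer the question with the priors, the dictionary, the noise level and the width all free. The answer includes every non-orthogonal ICA distribution. The extra latents that make this possible have vanishing amplitude, and their role is to make the posterior factorize. Our constructions adapt Babai's nearest-plane rounding [1] and the use of successive shears in integer transform coding [5]. Most of the work lies in the converse statements.

## 2 Method

This section fixes the model, rewrites its loss as a divergence, and gives the two constructions.

### 2.1 Problem scenario

Let $X$ be a random vector in $\mathbb R^n$ with density $p$, finite second moment and finite differential entropy $h(X)$. We call $X$ *regular* if $p$ is positive and real-analytic. Any sum of finite-variance features and independent isotropic Gaussian noise is regular, and so is its image under an invertible linear layer.

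A VAE of *width* $m$ and *rank* $t$ consists of:

1. A product prior $\pi=\pi_1\otimes\dots\otimes\pi_m$ on $z\in\mathbb R^m$.
2. A decoder $\mathcal N(Bz,\sigma^2I)$, where $\sigma>0$ and $B$ has unit columns $u_1,\dots,u_m$.
3. A product encoder $Q_x=\bigotimes_j q_j(\cdot|x)$, where each $q_j$ depends on $x$ only through its own $t$ linear forms.

Unit columns lose nothing, since scales can be absorbed into the latents. We require the encoded latents to have finite second moments, and otherwise allow any priors and encoders. This is the family of [2, Section 2.4], without the assumptions made there for discretization. Its loss is

$$\mathcal L=\mathbb E\big[D_{KL}(Q_X\|\pi)\big]-\mathbb E\,\mathbb E_{z\sim Q_X}\big[\log\varphi_\sigma(X-Bz)\big],$$

where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. We ask:

> For which $X$, $m$ and $t$ is the infimum of $\mathcal L$ equal to $h(X)$?

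### 2.2 The excess loss

The decoder and the encoder define two joint distributions,

$$P(dx,dz)=\pi(dz)\,\varphi_\sigma(x-Bz)\,dx,\qquad Q(dx,dz)=p(x)\,dx\,Q_x(dz).$$

**Definition 2.1.** The *excess loss* is $\Gamma=\mathcal L-h(X)=D_{KL}(Q\|P)$. We write $\Gamma_{m,t}$ for its infimum over VAEs of width $m$ and rank $t$, and $\Gamma_\infty$ for its infimum over all widths and ranks.

The quantity $\Gamma_{m,t}$ is non-increasing in both indices, and rank $n$ allows every factorized encoder. By Pinsker's inequality, the total variation distance between $P$ and $Q$ is at most $\sqrt\Gamma$.

### 2.3 Relation to Independent Component Analysis

For an invertible matrix $A$, put $S=A^{-1}X$ and

$$I_A=\sum_i h(S_i)-h(S)\ge0.$$

This is the excess loss of maximum likelihood ICA with mixing matrix $A$. Let $\omega(A)$ be the largest number of pairwise orthogonal columns of $A$.

**Definition 2.2.** We call $X$ a *mixture* if $A^{-1}X$ has independent coordinates for some invertible $A$, that is, if $I_A=0$. We then let $\omega(X)$ be the maximum of $\omega(A)$ over all such $A$. The mixture is *orthogonal* if $\omega(X)=n$.

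### 2.4 Adding small latents

We write $H$ for discrete entropy, and set $h=-\infty$ for laws without a density.

**Fact 2.3.** If real random variables $Y_k$ converge to $Y$ in $L^2$, then $\limsup h(Y_k)\le h(Y)$. Moreover,

$$\limsup_{\delta\to0}\ \big[H(\lfloor Y/\delta\rfloor)+h(Y\bmod\delta)\big]\le h(Y).\tag{1}$$

*Proof.* We have $h(Y)=\frac12\log2\pi+\frac12\mathbb EY^2-D_{KL}(Y\|\mathcal N(0,1))$, and KL divergence is weakly lower semicontinuous. This gives the first claim. For an integer variable $k$ and an independent $U$ uniform on $[0,1)$,

$$H(k)+\log\delta=h(\delta k+\delta U).\tag{2}$$

Since $h(Y\bmod\delta)\le\log\delta$, the second claim follows from the first. □

**Lemma 2.4.** Suppose that

$$x=\sum_{j=1}^l\xi_j(x)b_j+\sum_{i=1}^n\eta_i(x)e_i,$$

where the $e_i$ are orthonormal, the $b_j$ are non-zero and the $\xi_j$ are discrete. Suppose that each coefficient is in $L^2(p)$ and depends on at most $t$ linear forms. Then

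$$\Gamma_{n+l,t}\le\sum_jH(\xi_j)+\sum_ih(\eta_i)-h(X).$$

*Proof.* Normalize the $b_j$. Use one latent for each term, with encoders $\mathcal N(\xi_j(x),\sigma^4)$ and $\mathcal N(\eta_i(x),\sigma^2)$, and let each prior be the marginal law of its encoded latent.

The KL terms are then mutual informations. They are at most $H(\xi_j)$ for the first kind of latent. For the second kind they equal $h(\eta_i+\sigma g)-\frac12\log(2\pi e\sigma^2)$, with $g$ an independent standard normal. The reconstruction term equals $\frac n2\log(2\pi e\sigma^2)+l\sigma^2/2$. Add these terms, let $\sigma\to0$ and apply Fact 2.3. □

At fixed $\sigma$, this loss is upper semicontinuous under $L^2$ perturbations of the encoder means. So the means may also be taken bounded and Lipschitz.

**Lemma 2.5.** For every invertible $A$,

$$\Gamma_{2n-\omega(A),\,n}\le I_A\qquad\text{and}\qquad\Gamma_{n^2,\,2}\le I_A.$$

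*Proof.* Put $\omega=\omega(A)$ and list $\omega$ orthogonal columns first. Rescaling columns does not change $I_A$. By Gram–Schmidt, we may therefore work in an orthonormal basis $e_i$ in which $A$ is upper triangular with unit diagonal, with columns $a_i=e_i$ for $i\le\omega$. Then $I_A=\sum_i h(S_i)-h(X)$.

*First bound.* Choose integers $k_n,\dots,k_1$ in turn so that $\rho=x-\delta Ak$ lies in $[0,\delta)^n$. Then

$$x=\sum_{i>\omega}\delta k_i\,a_i+\sum_{i>\omega}\rho_i\,e_i+\sum_{i\le\omega}(\delta k_i+\rho_i)\,e_i.$$

This sum has $2n-\omega$ terms, and $\delta k=S-A^{-1}\rho$ tends to $S$ uniformly as $\delta\to0$. For $i>\omega$, equation (2) and Fact 2.3 give $\limsup[H(k_i)+h(\rho_i)]\le h(S_i)$. For $i\le\omega$, Fact 2.3 gives $\limsup h(\delta k_i+\rho_i)\le h(S_i)$. Now apply Lemma 2.4.

*Second bound.* By Fact 2.3 it suffices to treat rational entries above the diagonal. Consider identities

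$$x=\sum_j\xi_j(x)b_j+\sum_{i=1}^n\eta_i(s_i(x))\,a_i\tag{3}$$

with square-integrable coefficients and the following properties:

- The $a_i$ form a basis, with dual linear forms $s_i$.
- Each $\xi_j$ is discrete and depends on at most two linear forms.
- For some rational $\delta>0$, we have $\eta_i(s)-s\in\delta\mathbb Z$ for all $i$ and $s$.

Call $\sum H(\xi_j)+\sum h(\eta_i)$ the cost of (3). We start with the columns of $A$, no discrete terms and $\eta_i(s)=s$. Fix a number $c$ larger than the initial cost $\sum h(S_i)$. We claim that, for rational $\theta$ and $i\ne j$, we can replace $a_j$ by $a_j-\theta a_i$ while adding two discrete terms and keeping the cost below $c$.

Let $\alpha$ be $\delta$ divided by a large integer. Split off $\alpha\lfloor\eta_j/\alpha\rfloor a_j$ as a discrete term. The remaining coefficient of $a_j$ is $\rho=s_j\bmod\alpha$, and

$$\eta_ia_i+\rho a_j=(\eta_i+\theta\rho)a_i+\rho(a_j-\theta a_i).$$

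By both parts of Fact 2.3, the cost stays below $c$ when $\alpha$ is small.

Next choose a small rational $\beta>0$ of which $\alpha$ and $\theta\alpha$ are integer multiples. Split off $\beta\lfloor(\eta_i+\theta\rho)/\beta\rfloor a_i$, which depends only on $s_i$ and $s_j$. By (1), the cost again stays below $c$. The remaining coefficient of $a_i$ is $(s_i+\theta s_j)\bmod\beta$. The new dual form of $a_i$ is $s_i+\theta s_j$, and the other dual forms are unchanged. So the three properties hold with $\beta$ in place of $\delta$, which proves the claim.

At most $n(n-1)/2$ such shears turn the columns of $A$ into $e_1,\dots,e_n$. The final identity has at most $n^2$ terms, and Lemma 2.4 applies. □

Thus, for any data, a factorized encoder with $2n-1$ latents does at least as well as exact maximum likelihood ICA.

## 3 Classification

Our main result identifies when the excess loss can vanish. Let $\Lambda=\sum_j\operatorname{diam}(\operatorname{supp}\pi_j)$ denote the total range of the priors.

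**Theorem 3.1.** Let $X$ be regular.

1. $\Gamma_\infty=0$ if and only if $X$ is a mixture. If $X$ is an orthogonal mixture, then already $\Gamma_{n,1}=0$.

If $X$ is a mixture that is not orthogonal, then:

2. $\Gamma_{m,n}=0$ if and only if $m\ge2n-\omega(X)$.
3. $\Gamma_{n^2,2}=0$, but $\Gamma_{m,1}>0$ for every $m$.
4. There is $c>0$, depending only on $p$, such that every rank-one VAE of any width with $\Gamma<c$ has $\Lambda\ge\exp\big(c\,\Gamma^{-1/(2n)}\big)$.

**Remark 3.2.** In [2] each prior is stored on a grid over an interval of length $T$, so $\Lambda\le mT$. By Part 4, a rank-one model of a non-orthogonal mixture needs $mT$ to be superpolynomial in $1/\Gamma$.

We prepare the proof with some classical facts and three lemmas.

**Fact 3.3** (Independent sums)**.**

- (a) If $U_k,V_k$ are independent and $U_k+V_k$ is tight, then $U_k-b_k$ and $V_k+b_k$ are tight for some constants $b_k$ [9, Chapter III].
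- (b) If the $Y_j$ are independent symmetric vectors and $|\chi_j|\le1$, then $\Pr(|\sum\chi_jY_j|>\lambda)\le2\Pr(|\sum Y_j|>\lambda)$ [7, Theorem 4.4].
- (c) If the independent summands of a triangular array tend to zero in probability uniformly, then every limit in law of the recentred row sums is infinitely divisible. An infinitely divisible law has a non-vanishing characteristic function, and it determines its Gaussian covariance and Lévy measure [11, Sections 7–9].

From now on, $X$ is regular and we consider a sequence of VAEs with $\Gamma\to0$. We suppress its index and pass to subsequences freely. Convergence in probability or in law means the same under $P$ and $Q$. Primes on random variables denote independent copies. A sequence is *asymptotically constant* if it differs from a deterministic sequence by a term tending to zero in probability.

Put $N=X-Bz$. Under $P$, it is Gaussian and independent of $z$. By Fact 3.3(a), $\sigma$ is bounded, so we may assume that $\sigma\to\sigma_\infty$ and $N\to N_\infty$ in law.

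Put $F=\log p$. We will repeatedly use the following observation:

$$\text{for } d\ne0,\text{ the function }F(x+d)-2F(x)+F(x-d)\text{ is not identically zero.}\tag{4}$$

Otherwise $\sum_{i\in\mathbb Z}p(x+id)$ would diverge for every $x$, contradicting $\int p=1$.

**Lemma 3.4.** Split the latents of each model into two groups, contributing $U$ and $V$ to $Bz$. Suppose that, after adding opposite constants, $U\to U_\infty$ and $V\to V_\infty$ in law. Then for all $u,u'\in\operatorname{supp}U_\infty$, $v,v'\in\operatorname{supp}V_\infty$ and $w\in\operatorname{supp}N_\infty$,

$$F(u+v+w)-F(u'+v+w)-F(u+v'+w)+F(u'+v'+w)=0.\tag{5}$$

If $\sigma_\infty>0$, then also $\langle u-u',v-v'\rangle=0$.

*Proof.* Since $\Gamma$ is finite, $q_j(\cdot|x)$ has a density $r_j(x,\cdot)$ with respect to $\pi_j$ for almost every $x$. Let $r_U$ and $r_V$ be the products of these densities over the two groups. Let $f_U$ and $f_V$ be the densities of $U+N$ and $V+N$ under $P$.

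The likelihood ratios $dQ/dP$ for $X$ together with the first group, the second group, and both groups are respectively

$$\frac{p(X)r_U}{f_V(V+N)},\qquad\frac{p(X)r_V}{f_U(U+N)},\qquad\frac{p(X)r_Ur_V}{\varphi_\sigma(N)}.$$

Each tends to $1$ in $L^1(P)$. Multiplying the first two and dividing by the third gives

$$\frac{p(U+V+N)\,\varphi_\sigma(N)}{f_U(U+N)\,f_V(V+N)}\to1\quad\text{in probability.}\tag{6}$$

Take logarithms, and form the alternating sum over $(U,V)$, $(U',V)$, $(U,V')$ and $(U',V')$, all with the same $N$. Only the terms involving $F$ survive. In the limit, (5) holds almost surely, and by continuity it holds on the supports.

If $\sigma_\infty>0$, then $f_U$ and $f_V$ converge locally uniformly to positive continuous functions. So (6) becomes an equality for $u,v$ in the supports and every value $w$ of the noise. Setting $w=-u-v$ shows that $|u+v|^2$ is a function of $u$ plus a function of $v$. Its alternating sum, which is $2\langle u-u',v-v'\rangle$, must vanish. □

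The next lemma is the central one. It holds however quickly the width grows.

**Lemma 3.5.** After reordering the latents, one of the following holds along a subsequence.

- (a) $\sigma_\infty>0$, and $X$ is an orthogonal mixture.
- (b) $\sigma_\infty=0$, and $(u_1,\dots,u_n)$ converges to an invertible matrix $A$ for which $A^{-1}X$ has independent coordinates. Moreover, $\sum_{j>n}z_ju_j$ is asymptotically constant, and so is $z_j-(A^{-1}X)_j$ for each $j\le n$.

*Proof.* Pad each model with zero latents, and order the latents by decreasing $\mathbb E_P\min(1,|z_j-z_j'|)$. By Fact 3.3(a) and a diagonal argument, we may assume for each fixed $j$ that $u_j\to a_j$ and that the recentred $z_j$ converges in law to some $S_j$. Call $j$ *visible* if $S_j$ is not constant. The visible indices form an initial segment.

If $1,\dots,r$ are visible, then along a further subsequence we obtain a decomposition into independent terms,

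$$X\overset{d}{=}\sum_{j\le r}S_ja_j+R+N_\infty,\tag{7}$$

where $R$ is the recentred limit of the remaining features. Since $p>0$, the sum of the supports of these terms is dense in $\mathbb R^n$.

*Step 1: the visible directions are linearly independent.* If $\sigma_\infty>0$, apply Lemma 3.4 to one visible latent against all the other latents. It shows that $a_1,\dots,a_r$ are orthogonal.

Suppose that $\sigma_\infty=0$. Fix $i\le r$ and distinct $y,y'\in\operatorname{supp}S_i$, and let $V_\infty$ be the sum of the other terms of (7). By (5), the analytic function $v\mapsto F(v+y'a_i)-F(v+ya_i)$ is constant on $\operatorname{supp}V_\infty$. By (4), it is not constant on $\mathbb R^n$, so $\operatorname{supp}V_\infty$ has Lebesgue measure zero. As $X$ has a density, $\operatorname{supp}S_i$ must be uncountable.

Now take distinct $i,j\le r$ and a point $x$ in the sum of the supports in (7). By (5), the analytic function

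$$(\tau,\tau')\mapsto F(x+\tau a_i+\tau'a_j)-F(x+\tau a_i)-F(x+\tau'a_j)+F(x)$$

vanishes on a product of two uncountable sets, and hence everywhere. Such points $x$ are dense, so $\partial_{a_i}\partial_{a_j}F\equiv0$. If some $a_i$ were a combination of the others, we would get $\partial_{a_i}^2F\equiv0$, contradicting (4).

In both cases there are at most $n$ visible latents. From here on, let $r$ be their number.

*Step 2: $R$ is constant.* After centring at medians, the latents with $j>r$ tend to zero in probability uniformly. So $R$ is infinitely divisible.

For a frequency $\zeta$, put $\ell_j(\zeta)=-\log|\mathbb E_P\,e^{iz_j\langle\zeta,u_j\rangle}|$. Then $\sum_{j>r}\ell_j(\zeta)$ has a finite limit and $\max_{j>r}\ell_j(\zeta)\to0$, so $\sum_{j>r}\ell_j(\zeta)^2\to0$. With independent random signs, $\sum_{j>r}\pm\ell_j(\zeta)$ therefore tends to zero in probability. We can thus fix signs in each model so that this sum tends to zero for every rational $\zeta$.

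Group these latents by sign. By Fact 3.3, the recentred contributions converge along a subsequence to infinitely divisible vectors $R_1,R_2$ whose independent sum has the law of $R$. Their characteristic functions have equal moduli. Hence they have the same Gaussian covariance and the same symmetrized Lévy measure.

The support of an infinitely divisible law is mapped into itself by translation by any $d\neq0$ in the range of its Gaussian covariance or the support of its Lévy measure. Indeed, the law has a Gaussian or compound Poisson factor whose support has this property. So if $R$ is not constant, there are $d\ne0$ and a sign such that

$$\operatorname{supp}R_1+d\subseteq\operatorname{supp}R_1,\qquad\operatorname{supp}R_2\pm d\subseteq\operatorname{supp}R_2.$$

Apply (5) with $U_\infty=R_1$, $V_\infty=R_2+\sum_{j\le r} S_ja_j$, $u'=u+d$ and $v'=v\pm d$. For either sign, the second difference of $F$ with step $d$ vanishes on a dense set. This contradicts (4).

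*Step 3: conclusion.* If $\sigma_\infty>0$, extend $a_1,\dots,a_r$ to an orthonormal basis. By (7), $X$ has independent coordinates in this basis. If $\sigma_\infty=0$, then $r=n$ because $X$ has a density, and (b) follows from the constancy of $R$. □

The last lemma describes the models at the scale of the noise. Put $G=N/\sigma$.

**Lemma 3.6.** Suppose that $\sigma\to0$. Along a subsequence:

- (a) For almost every $x$, the total variation distance between $Q_x$ and the posterior $P(\cdot|x)$ tends to zero, and the law of $G$ under $Q_x$ tends to $\mathcal N(0,I)$.
- (b) $\mathbb E_Q|G|^2\le4\Gamma+2n$, the variables $|G|^2$ are uniformly integrable under $Q$, and $\mathbb E_Q[G|X]\to0$ in $L^2$.

*Proof.* The average over $p$ of the distance in (a) is at most twice the distance between $P$ and $Q$. This gives the first claim.

Let $\hat p$ be the density of $X$ under $P$. Completing the square gives

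$$\mathbb E_P\big[e^{\langle\zeta,G\rangle}\,\big|\,X=x\big]=e^{|\zeta|^2/2}\,\frac{\hat p(x-\sigma\zeta)}{\hat p(x)}.$$

The numerator and denominator of the fraction both tend to $p$ in $L^1$. Along a subsequence, the fraction therefore tends to $1$ for almost every $x$ and every rational $\zeta$. By convexity, the moment generating functions converge for all $\zeta$. This proves (a).

For (b), use the inequality $\mathbb E_Qf\le\Gamma+\log\mathbb E_Pe^f$ with $f=\frac14|G|^2\mathbf 1_{|G|\ge\lambda}$. Taking $\lambda=0$ gives the moment bound, and taking $\lambda$ large gives uniform integrability. The last claim follows from (a) by truncating $G$. □

We can now prove the theorem, one part at a time.

*Proof of Theorem 3.1.*

**Part 1.** Lemma 2.5 gives $\Gamma_\infty=0$ for mixtures, and Lemma 3.5 gives the converse. For an orthogonal mixture, apply Lemma 2.4 with $l=0$.

For the remaining parts, $X$ is a non-orthogonal mixture. All the claims that an infimum vanishes follow from Lemma 2.5. Every sequence with $\Gamma\to0$ falls under Lemma 3.5(b), and we let $A$ be the matrix given there. In particular no single model has $\Gamma=0$, since repeating that model would keep $\sigma$ fixed.

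**Part 2.** Suppose that $\Gamma\to0$ at a fixed width $m$. We may assume that $u_j\to a_j$ for all $j\le m$. Fix an $x$ for which Lemma 3.6(a) holds and the densities $r_j(x,\cdot)$ exist in every model.

Let $z,z'$ be independent samples from $Q_x$. The independent symmetric variables $(z_j-z_j')/\sigma$ satisfy

$$\sum_j\frac{z_j-z_j'}{\sigma}\,u_j\to\mathcal N(0,2I)\quad\text{in law}.$$

By Fact 3.3(b) they are tight, so we may assume that they converge in law to independent variables $D_j$. Let $J$ be the set of $j$ for which $D_j$ is not almost surely zero. The vectors $a_j$ with $j\in J$ span $\mathbb R^n$.

The likelihood ratio of $Q_x$ against the posterior is

$$\frac{\hat p(x)\prod_jr_j(x,z_j)}{\varphi_\sigma(x-Bz)},$$

and it tends to $1$ in $Q_x$-probability. Take its logarithm, and form the alternating sum over replacing $z_i$ by $z_i'$ and $z_j$ by $z_j'$, where $i\ne j$. All four points have law $Q_x$, and we obtain

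$$\langle u_i,u_j\rangle\,\frac{(z_i-z_i')(z_j-z_j')}{\sigma^2}\to0\quad\text{in probability.}$$

Hence $\langle a_i,a_j\rangle=0$ for distinct $i,j\in J$, and $|J|=n$. At most $\omega(A)\le\omega(X)$ members of $J$ can lie in $\{1,\dots,n\}$. Therefore

$$m\ge|J\cup\{1,\dots,n\}|\ge2n-\omega(X).$$

**Parts 3 and 4.** Suppose that rank-one models have $\Gamma\to0$, and that either their width is fixed or

$$\Lambda\le\exp\big(c_0\Gamma^{-1/(2n)}\big),\tag{8}$$

where $c_0>0$ depends only on $p$ and is chosen below. We will show that $A$ has orthogonal columns, and this contradiction proves both parts.

We may assume that $\Gamma,\sigma\le1$. Constants $C$ depend only on $p$, and $\Omega_\rho$ is the open ball of radius $\rho$ about the origin. Let $c_j$ be a unit vector such that $q_j(\cdot|x)$ depends only on $\langle c_j,x\rangle$.

*Step 1: weighting the features by encoder direction.* For $j\le n$, assume that $c_j\to c_j^\infty$. By Lemma 3.5(b), for suitable constants $b$ the functions

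$$\epsilon(x)=\mathbb E_{Q_x}\min\big(1,|z_j-b-(A^{-1}x)_j|\big)$$

tend to zero locally in $L^1$. If $y\perp c_j$, then $q_j(\cdot|x)=q_j(\cdot|x+y)$, so

$$\min\big(1,|(A^{-1}y)_j|\big)\le\epsilon(x)+\epsilon(x+y).$$

Integrate over $\Omega_1$, and let $y$ converge to any given vector orthogonal to $c_j^\infty$. This shows that $c_j^\infty$ is parallel to row $j$ of $A^{-1}$.

These $n$ directions are pairwise non-parallel. We can therefore fix a symmetric matrix $K$ with $\|K\|\le1$ for which the numbers $\kappa_j=\langle c_j^\infty,Kc_j^\infty\rangle$ are distinct. Define

$$\chi_j=\langle c_j,Kc_j\rangle,\qquad\Psi=\sum_{j=1}^m\chi_jz_ju_j-b,\qquad M=A\operatorname{diag}(\kappa_1,\dots,\kappa_n)A^{-1},$$

where $b$ now makes each coordinate of $\Psi$ have median zero under $Q$. It suffices to show that $M$ is symmetric, since the columns of $A$ are its eigenvectors and its eigenvalues are distinct.

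Apply Fact 3.3(b) under $P$ to compare $\Psi-\Psi'$ with $X-X'$. Transferring both probabilities to $Q$ and using the median normalization gives

$$Q(|\Psi|>\lambda)\le C\big(\lambda^{-2}+\sqrt\Gamma\big).\tag{9}$$

The same fact and Lemma 3.5(b) show that $\sum_{j>n}\chi_jz_ju_j$ is asymptotically constant. Hence so is $\Psi-MX$. By (9), we may assume that $\Psi-MX$ converges in probability to a constant.

*Step 2: $\Psi$ is close to a harmonic function of $X$.* Put

$$\bar z_j(x)=\mathbb E_{Q_x}z_j,\qquad\Phi(x)=\mathbb E_{Q_x}\Psi,\qquad\mathcal E(x)=\sum_j\bar z_j(x)u_j-x.$$

Since $\mathcal E=-\sigma\,\mathbb E_{Q_x}G$, we have $\|\mathcal E\|_{L^2(\Omega_5)}\le C\sigma$. Each $\bar z_j$ is a locally integrable function of $\langle c_j,x\rangle$, so in the sense of distributions

$$\partial_a\partial_b\bar z_j=c_{j,a}c_{j,b}\,\Delta\bar z_j.\tag{10}$$

It follows that $\Delta\Phi=\sum_{a,b}K_{ab}\,\partial_a\partial_b\mathcal E$.

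Let $\Theta$ be the result of applying the Fourier multiplier $\langle\zeta,K\zeta\rangle/|\zeta|^2$ to $\mathbf 1_{\Omega_5}\mathcal E$. Then $\|\Theta\|_2\le C\sigma$ by Plancherel's theorem, and $\Phi_0=\Phi-\Theta$ is harmonic on $\Omega_5$ by Weyl's lemma.

The latents are independent given $X$ and $|\chi_j|\le1$, so the total conditional variance of $\Psi$ is at most that of $Bz$. Therefore

$$W=\mathbf 1_{X\in\Omega_5}\,\frac{\Psi-\Phi_0(X)}{\sigma}\qquad\text{satisfies}\qquad\mathbb E_Q|W|^2\le C.\tag{11}$$

Together with (9), this gives

$$\operatorname{vol}\{x\in\Omega_5:|\Phi_0(x)|>\lambda\}\le C\big(\lambda^{-2}+\sqrt\Gamma\big).\tag{12}$$

*Step 3: $\Phi_0$ is uniformly bounded on $\Omega_2$.* First suppose that $m$ is fixed. By (10), for any coordinate indices $a_j,b_j$ the operator

$$\mathcal D=\prod_{j=1}^m\big(\partial_{a_j}\partial_{b_j}-c_{j,a_j}c_{j,b_j}\Delta\big)$$

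annihilates $\Phi$. Let $\vartheta$ be a smooth radial probability density supported in $\Omega_1$. On $\Omega_4$, harmonicity and the mean value property give

$$\Big(\prod_j\partial_{a_j}\partial_{b_j}\Big)\Phi_0=\mathcal D(\Phi_0*\vartheta)=-\Theta*\mathcal D\vartheta.$$

So all derivatives of $\Phi_0$ of order $2m$ are uniformly bounded there. Thus $\Phi_0$ is within a uniformly bounded distance of a polynomial of degree less than $2m$. By (12), these polynomials are uniformly bounded on subsets of $\Omega_4$ of at least half its volume. They are then uniformly bounded on $\Omega_4$, since otherwise a normalized limit would be a non-zero polynomial vanishing on a set of positive volume.

Now suppose instead that (8) holds, and put $\mu(\rho)=\sup_{\Omega_\rho}|\Phi_0|$. Since $Q\ll P$, we have $|\Psi|\le\sqrt n\,\Lambda$ almost surely, so $\mu(4)\le C(1+\Lambda)$. Integrating (12) over $\lambda$ and using the mean value property gives

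$$\mu(\rho)\le C_1\tau^{-n}\big(1+\sqrt\Gamma\,\mu(\rho+\tau)\big)\qquad(\rho+\tau\le4),\tag{13}$$

with $C_1$ depending only on $p$. Choose $\tau^n=2C_1\sqrt\Gamma$ and iterate $\lfloor1/\tau\rfloor$ times to get

$$\mu(3)\le\Gamma^{-1/2}+2^{1-1/\tau}\mu(4).$$

With $c_0=(2C_1)^{-1/n}\log2$, condition (8) says that $\Lambda\le2^{1/\tau}$. Hence $\mu(3)\le\Gamma^{-1/2}+C$. A final use of (13), with step $1$, gives $\mu(2)\le C$.

*Step 4: $M$ is symmetric.* By Step 1 and (11), $\Phi_0(x)-Mx$ converges in measure to a constant on $\Omega_2$. These functions are harmonic and uniformly bounded. So the Jacobian of $\Phi_0$ converges to $M$ uniformly on $\Omega_1$. Since $X=Bz+\sigma G$, the variable

$$Z=\mathbf 1_{X\in\Omega_1}(W+MG)$$

differs from $\mathbf 1_{Bz\in\Omega_1}(\Psi-\Phi_0(Bz))/\sigma$ by a term tending to zero in probability. The latter is a function of $z$ alone, so it is independent of $G$ under $P$. Every limit in law of $(Z,G)$ thus has independent components, and the second is centred. By (11) and Lemma 3.6(b), $ZG^\top$ is uniformly integrable under $Q$. Hence $\mathbb E_Q[ZG^\top]\to0$.

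We now compute the same expectation using the encoder. For $X\in\Omega_1$,

$$\mathbb E_Q[WG^\top|X]=-\frac1{\sigma^2}\sum_j\chi_j\operatorname{Var}_Q(z_j|X)\,u_ju_j^\top+\mathbb E_Q[W|X]\,\mathbb E_Q[G|X]^\top.$$

The first term is symmetric, and the second tends to zero in $L^1$ by (11) and Lemma 3.6(b). Lemma 3.6 also gives

$$\mathbb E_Q[\mathbf 1_{X\in\Omega_1}MGG^\top]\to\Pr(X\in\Omega_1)\,M.$$

So a positive multiple of $M$ is a limit of symmetric matrices, which completes the proof. □

For bounded features, the criterion can be read directly from the dictionary.

**Corollary 3.7.** Let $X=\sum_j\alpha_jb_j+\sigma_1g$, where the finitely many $\alpha_j$ are independent, bounded and non-constant, the $b_j$ are non-zero, $\sigma_1>0$, and $g$ is an independent standard normal vector. Then $\Gamma_\infty=0$ if and only if any two of the $b_j$ are parallel or orthogonal.

*Proof.* Under the stated condition, $X$ is an orthogonal mixture. Conversely, if $\Gamma_\infty=0$, then $A^{-1}X$ has independent coordinates for some $A$. The Darmois–Skitovich theorem says that if two linear forms in independent variables are independent, then every variable appearing in both is Gaussian (see [3]). So each $\alpha_j$ appears in just one coordinate, and $b_j$ is parallel to a column of $A$. The covariance of two different coordinates is then $\sigma_1^2$ times the inner product of the corresponding rows of $A^{-1}$. These rows must be orthogonal, and so must the columns of $A$. □

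In particular, the Bernoulli example of [2] has an excess loss bounded away from zero over all widths, priors and factorized encoders.

## 4 Conclusion

Among regular distributions, the analytic VAE family fits the ICA mixtures without loss, and it fits nothing else without loss. A non-orthogonal mixture needs two bases of features. One carries the independent sources, and the other is orthonormal and absorbs the decoder noise. The two bases can share at most $\omega$ directions, which explains the threshold $2n-\omega$.

When at most one source is Gaussian, the mixing matrix is unique up to scaling and order [3]. Lemma 3.5 then shows that VAEs with vanishing excess loss recover the true non-orthogonal features, however many spare latents they have.

## 5 Discussion

These results concern the optimal value of the loss, and they have several limitations.

1. The constructions send $\sigma$ to zero, and the rank-two construction uses up to $n^2$ separated scales. Although $t=2$ fixes the exponent in the algorithm of [2], the grid may have to be very fine. We make no claim that gradient descent finds these solutions.
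2. The lower bounds use compactness. They show that the excess loss is positive but do not give its value. A positive excess may come from the model's marginal, from its encoder, or from both.
3. For rank one, we have not excluded sequences whose width tends to infinity and whose range grows at least as fast as in Part 4. For rank two, the least sufficient width lies between $2n-\omega$ and $n^2$. It equals $3$ for non-orthogonal mixtures in the plane, and we do not know it in general.
4. Some regularity is necessary. The uniform distribution on $[0,1)^2\cup[1,2)^2$ is not a mixture. It is, however, a Bernoulli feature along $(1,1)$ plus two uniform coordinates, and Lemma 2.4 gives $\Gamma_{3,2}=0$. The outputs of ReLU layers are generally not regular, so a classification for them would have to account for tilings of this kind.

## References

[1] László Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

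[2] Paul Christiano, David Matolcsi, and George Robinson. Analytically learning variational auto-encoders.

[3] Pierre Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

[4] Bin Dai and David Wipf. Diagnosing and enhancing VAE models. ICLR, 2019.

[5] Vivek K. Goyal. Transform coding with integer-to-integer transforms. *IEEE Transactions on Information Theory*, 2000.

[6] Alexander Ilin and Harri Valpola. On the effect of the form of the posterior approximation in variational learning of ICA models. ICA, 2003.

[7] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*, 1991.

[8] James Lucas, George Tucker, Roger Grosse, and Mohammad Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. arXiv:1911.02469, 2019.

[9] K. R. Parthasarathy. *Probability Measures on Metric Spaces*, 1967.

[10] Patrik Reizinger, Luigi Gresele, Jack Brady, Julius von Kügelgen, Dominik Zietlow, Bernhard Schölkopf, Georg Martius, Wieland Brendel, and Michel Besserve. Embrace the gap: VAEs perform independent mechanism analysis. arXiv:2206.02416, 2022.

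[11] Ken-iti Sato. *Lévy Processes and Infinitely Divisible Distributions*, 1999.

[12] Alexander Shekhovtsov, Dmitrij Schlesinger, and Boris Flach. VAE approximation error: ELBO and exponential families. ICLR, 2022.

[13] Hadi Vafaii, Tejas Rao, David Chanin, Thomas Fel, Jacob L. Yates, Bruno Olshausen, David Klindt, Dileep George, and Miguel Lázaro-Gredilla. Inference and learning in sparse autoencoders as natural gradient flow. arXiv:2610.07389, 2026.
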